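# Convergence of online *k*-means with uncoordinated learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-means, each center may have its own learning rate, chosen as a function of the past. Existing convergence theorems tie these rates to one another. We ask whether the Robbins–Monro conditions, imposed on each center separately, are enough. For almost every density bounded above and below on a ball, they are: under every such schedule, the centers converge almost surely to a single stationary point of the $k$-means cost. For some smooth densities they are not, and the gradient stays bounded away from zero forever. This happens with three centers on the line, and with deterministic non-increasing rates in the plane.

## 1 Introduction

Online $k$-means keeps centers $W_1,\dots,W_k\in\mathbb R^d$ and reads independent samples from a density $p$. Each sample $X$ pulls the nearest center toward it:
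$$W_i\leftarrow W_i+h_i\,(X-W_i).$$

Dasgupta, Mahajan and So (2022) allow the rate $h_i$ to vary across centers and to depend on the whole history. They prove that the centers approach the stationary points of the $k$-means cost $f$, under a hypothesis that couples the centers. A center with a large gradient must, with constant probability, accumulate a fixed amount of learning before the others can move far.

Some hypothesis is needed, as they illustrate with a center whose rate is always zero. But that example is already excluded by the *Robbins–Monro conditions*
$$\sum_n h_i^{(n)}=\infty\qquad\text{and}\qquad\sum_n\big(h_i^{(n)}\big)^2<\infty,\tag{1}$$
which involve one center at a time. So we ask:

> *If each center satisfies (1), and nothing relates the rates of different centers, does online $k$-means converge?*

**A motivating example.** Take the uniform density on $[-13,13]$, and remove the mass of four unit intervals symmetrically from around the origin. Place centers at $-8$, $\theta$ and $8$. For every $\theta\in[-2,2]$, the middle center is the mean of its cell, so it can slide at no cost. The left center is the mean of its cell only when $\theta=2$, and the right center only when $\theta=-2$. A schedule can shuttle the middle center back and forth, and let each outer center learn only when it has almost nothing to learn. Every center then satisfies (1), although the configuration is never close to stationary.

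**Challenges to analysis.** Without a common time scale, the iterates follow no single differential equation. Any subset of the centers can be held still for an arbitrarily long time, at positions that depend on the past. A positive result must control the remaining centers for all such positions at once. It must also keep the centers apart, since $f$ is singular where two of them meet.

### 1.1 Main contributions

**The obstruction to convergence.** Call a nontrivial continuum of configurations a *valley* if, along it, each center either stays fixed or remains the mean of its cell. For densities bounded above and below on a smooth convex body, we show that square-summable rates keep the centers uniformly apart. The iterates then either converge or accumulate on a valley (Theorem 3.2).

**Convergence for almost every density.** An arbitrarily small random perturbation of the density destroys all valleys (Theorem 3.3). No smoothness of the density is needed.

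**Theorem (informal).** *For almost every density bounded above and below on a ball, for every $k$, and for every schedule satisfying (1), online $k$-means converges almost surely to a single stationary point.*

The schedule is chosen after the density, and may be adversarial.

**Failure for smooth densities.** The words "almost every" cannot be removed. In the example above, a past-dependent schedule leaves the iterates with no stationary limit point, almost surely and from every initialization (Theorem 3.6). In the plane, deterministic non-increasing rates can also leave no stationary limit point (Theorem 3.7).

### 1.2 Related work

The algorithm goes back to MacQueen (1967). Bottou and Bengio (1995) and Tang and Monteleoni (2017) study it on finite datasets. For a density and one common deterministic rate, Pagès (1998) proves convergence to the stationary set on the event that the centers stay apart; see also Patra (2011, Theorem 2.2). Under our stronger assumption on the density, that event has probability one.

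The closest work is Dasgupta et al. (2022). We use their framework and their descent inequality. They also describe informally the danger that a schedule might speed up centers with small gradients and slow down the others. Our examples realize this under (1).

For the batch Lloyd algorithm, Emelianenko, Ju and Rand (2008) prove that centers do not collide. Portales, Cazelles and Pauwels (2024) prove convergence to a point for globally subanalytic densities with convex support. Goodman and Tupper (2017) prove a non-collapse result for an online model with forgetting.

In asynchronous stochastic approximation, coordinatewise Robbins–Monro conditions suffice under contraction or monotonicity hypotheses (Tsitsiklis, 1994). For general drifts, Borkar (1998) and Perkins and Leslie (2012) impose conditions that make the coordinates learn at comparable rates.

Our examples are in the spirit of Powell's (1973) cycling examples for coordinate descent. Here the objective must be a $k$-means cost, and the cycle must survive sampling noise. The comparison of rank with dimension in Section 4 is the standard method for proving prevalence (Sauer, Yorke and Casdagli, 1991).

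## 2 Preliminaries

Let $p$ be a bounded density with compact support. Let $\mathcal D$ be the set of tuples $w=(w_1,\dots,w_k)$ of distinct points of $\mathbb R^d$. Write $V_i(w)$ for the Voronoi cell of $w_i$, and $P_i(w)$ and $M_i(w)$ for its mass and mean under $p$.

### 2.1 The *k*-means cost

The cost is $f(w)=\frac12\int\min_i\|w_i-x\|^2p(x)\,dx$. By Dasgupta et al. (2022, Lemmas 3.1 and 4.3), it is $C^1$ on $\mathcal D$, and for $w\in\mathcal D$,
$$\nabla_if(w)=\int_{V_i(w)}(w_i-x)\,p(x)\,dx=P_i(w)\big(w_i-M_i(w)\big),\tag{2}$$
$$f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|w'-w\|^2.\tag{3}$$

Each cell is an intersection of half-spaces that depend smoothly on $w\in\mathcal D$. So, within a bounded region and locally on $\mathcal D$,
$$\operatorname{vol}\big(V_i(w)\,\triangle\,V_i(w')\big)=O(\|w-w'\|).\tag{4}$$
In particular, $\nabla f$ is locally Lipschitz on $\mathcal D$.

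Our positive results use the following assumption.

**Assumption 1.** The support $K$ of $p$ is compact and convex, and is a union of closed balls of some common radius $r_0>0$. On $K$, we have $0<p_{\min}\le p\le p_{\max}<\infty$.

For example, $K$ may be an interval, a ball, or a convex body with $C^2$ boundary. Let $\mathcal D_K$ consist of the tuples in $\mathcal D$ whose centers lie in the interior of $K$. Under Assumption 1, we always start from $W^{(0)}\in\mathcal D_K$.

### 2.2 Uncoordinated learning rates

Let $(\mathcal G_n)$ be a filtration. The centers $W^{(n)}$ and rates $H^{(n)}\in[0,1]^k$ are $\mathcal G_n$-measurable. The sample $X_i^{(n+1)}$ is $\mathcal G_{n+1}$-measurable, and its law given $\mathcal G_n$ is $p$ conditioned on $V_i(W^{(n)})$. The update is
$$W_i^{(n+1)}=W_i^{(n)}+H_i^{(n)}\big(X_i^{(n+1)}-W_i^{(n)}\big).\tag{5}$$
This is the generalized online $k$-means algorithm of Dasgupta et al., with the upcoming rates included in $\mathcal G_n$. We call the rates *square-summable* if $\sum_{n,i}(H_i^{(n)})^2<\infty$ almost surely.

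The *single-sample algorithm* of Section 1 is a special case. There, $h^{(n)}\in[0,1]^k$ is chosen before the next sample is seen. We include in $\mathcal G_n$ the index $I$ of the cell that receives this sample, and put $H_i^{(n)}=h_i^{(n)}\mathbf 1\{I=i\}$. If $P_i(W^{(n)})$ is bounded below, the conditional Borel–Cantelli lemma shows that $\sum_nH_i^{(n)}$ and $\sum_nh_i^{(n)}$ almost surely diverge together.

An $L^2$ martingale converges almost surely where its conditional variances are summable (Williams, 1991, §12.13). We use this in the following form.

**Fact 2.1.** *Suppose the rates are square-summable, and $Z_{n+1}$ are martingale differences with $\|Z_{n+1}\|\le C\max_iH_i^{(n)}$. Then $\sum_nZ_n$ converges almost surely.*

## 3 Main results

### 3.1 Convergence for almost every density

By a *continuum* we mean a compact connected set with more than one point.

**Definition 3.1.** A *valley* is a continuum $\Gamma\subset\mathcal D_K$ such that, for each $i$, either $w_i$ is constant on $\Gamma$ or $\nabla_if$ vanishes on $\Gamma$.

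A valley need not contain a stationary point, because the fixed centers may have nonzero gradients.

**Theorem 3.2 (Convergence or a valley).** *Under Assumption 1, let the rates be square-summable. Almost surely:*

1. *The iterates stay in a compact subset of $\mathcal D_K$.*
2. *Either the iterates converge, or their set of limit points contains a valley.*
3. *If they converge to $w^*$, then $\nabla_if(w^*)=0$ for each $i$ with $\sum_nH_i^{(n)}=\infty$.*

*Proof sketch.* The extreme members of a tight group of centers drift outward, whatever their rates. For (2), choose a limit point at which as many centers as possible have nonzero gradient. Near it, those centers can hardly move, since motion lowers the cost. At nearby limit points, all other centers have zero gradient. Section 5 gives the proof.

**Theorem 3.3 (Valleys are exceptional).** *Let $p_0$ satisfy Assumption 1. Let $e_1,e_2,\dots$ be functions on $K$ with $|e_j|\le1$ and with dense span in $L^2(K)$. Let $\xi_1,\xi_2,\dots$ be independent real random variables, each with a density, such that $\sum_j|\xi_j|<\inf_Kp_0$. Then almost surely the density proportional to*
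$$q=p_0+\sum_j\xi_je_j$$
*has no valley, for any $k$.*

For instance, the $e_j$ may be scaled monomials, and $\xi_j$ may be uniform on $[-\epsilon2^{-j},\epsilon2^{-j}]$.

*Proof sketch.* Each point of a valley imposes linear conditions on $q$. Points whose cell boundaries lie in new hyperplanes impose new conditions. We choose points so that each adds more conditions than unknowns. Enough such points outweigh the freedom to place the fixed centers. Section 4 gives the proof.

**Corollary 3.4.** *Let $p$ satisfy Assumption 1 and have no valley. Under any rates that satisfy (1) almost surely, the single-sample algorithm converges almost surely to a stationary point in $\mathcal D_K$.*

*Proof.* By Theorem 3.2(1), the cell masses are bounded below, so $\sum_nH_i^{(n)}=\infty$ for all $i$. Now apply parts (2) and (3). ∎

As an application, the generalized online Lloyd's algorithm of Dasgupta et al. uses $h_i^{(n)}=1/\max\{n\widehat P_i^{(n)},t_n\}$. Their theorem estimates the cell masses over windows of length $s_n\gg n^{2/3}\log n$, and needs $t_n\gg s_n\log s_n$. For densities as in Corollary 3.4, any past-dependent $\widehat P_i^{(n)}\in[0,1]$ will do, provided $1\le t_n\le n$ and $\sum_nt_n^{-2}<\infty$.

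On the line, there is also an explicit class of such densities.

**Proposition 3.5.** *Let $d=1$. If $p$ satisfies Assumption 1 and is real-analytic in the interior of $K$, then it has no valley.*

### 3.2 Failure for smooth densities

Both results concern the single-sample algorithm.

**Theorem 3.6 (Past-dependent rates).** *Let $k=3$. There is a positive $C^\infty$ density on $[-13,13]$ and a rule for choosing the rates such that, from every initialization in $\mathcal D_K$, almost surely (1) holds for all centers and*
$$\liminf_{n\to\infty}\|\nabla f(W^{(n)})\|\ge1/6.$$

**Theorem 3.7 (Deterministic rates).** *Let $k=4$. There is a compactly supported $C^\infty$ density on $\mathbb R^2$ and a nonempty open set of initializations with the following property. For each $\gamma>0$, there are deterministic, positive, non-increasing sequences $(h_i^{(n)})_n$ satisfying (1) such that, from each of these initializations,*
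$$\Pr\Big(\liminf_{n\to\infty}\|\nabla f(W^{(n)})\|>0\Big)\ge1-\gamma.$$

*Proof sketch.* In the first example, tiny displacements of the outer centers tilt the valley, and the schedule shrinks them in turn. The timing of this uses feedback. In the second, a fourth center does the tilting. As it approaches its resting place, the boundary of its cell crosses thinner and thinner layers of mass, which pull the middle center alternately left and right. Section 6 gives the proofs.

**Remark 3.8 (Scope).** We do not claim that every valley can be exploited by some schedule. Also, the density in Theorem 3.7 has disconnected support. We leave open whether deterministic rates can fail under Assumption 1.

## 4 Analysis of the *k*-means cost

We use the boundary bumping theorem: every nonempty relatively open subset of a continuum contains a continuum (Nadler, 1992, Chapter V). Note that a continuum contained in a valley is itself a valley.

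### 4.1 The shape of a valley

Let $B_{ij}(w)$ be the hyperplane bisecting $w_i$ and $w_j$. Call $\{i,j\}$ an *edge* at $w$ if some interior point of $K$ has exactly $w_i$ and $w_j$ as its nearest centers. These points form a relatively open subset of $B_{ij}(w)$, the *facet* of the edge.

Call a map on a continuum *fixed* if it is constant, and *moving* if it is constant on no subcontinuum.

**Lemma 4.1.** *Every valley contains a valley $\Gamma$ with the following properties.*

1. *The set of edges is constant on $\Gamma$, and each map $w\mapsto w_i$ and $w\mapsto B_{ij}(w)$ is fixed or moving.*
2. *Let $Q\subset[k]$ be a connected component of the graph formed by the edges with moving bisectors. Then $U(w)=K\cap\bigcup_{i\in Q}V_i(w)$ is independent of $w\in\Gamma$, up to null sets.*

*Proof.* Edges persist under small changes of $w$. So the edge set is constant on the valley near a point of it with the most edges. Pass to a continuum in that neighborhood. Then consider the finitely many maps in turn. If one is constant on a subcontinuum, pass to it. Being fixed and being moving are both inherited by subcontinua, which proves (1).

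For (2), remove the fixed bisectors from the interior of $K$, and let $O$ be a connected component of what remains. Given $w$, the points with three or more nearest centers lie in finitely many affine subspaces of codimension at least two. Deleting these points leaves $O$ connected.

At a remaining point with two nearest centers, those centers form an edge with a moving bisector, so both or neither belong to $Q$. Hence $\mathbf 1_{U(w)}$ is locally constant on the remaining set, and $\operatorname{vol}(O\cap U(w))$ is either $0$ or $\operatorname{vol}(O)$. This volume is continuous in $w$ by (4), so it is constant on $\Gamma$. ∎

### 4.2 Counting conditions on the density

Fix $k$ and put $m=kd+d+1$. Given nonempty sets $S\subset Q\subset[k]$, a *parameter* is a tuple $z=(w^0,v^1,\dots,v^m)$. Here $w^0\in\mathcal D$, and each $v^l$ is a tuple of distinct points indexed by $Q$.

For $a\in(\mathbb R^d)^S$, define
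$$\psi_{l,a}(x)=\mathbf 1_{U(w^0)}(x)\sum_{i\in S}\langle a_i,v_i^l-x\rangle\,\mathbf 1_{V_i(v^l)}(x),$$
where $V_i(v^l)$ is the Voronoi cell among the points of $v^l$ alone. Let $E(z)\subset L^2(K)$ be the span of these functions.

**Lemma 4.2.** *There is a countable family of triples $(S,Q,Z)$, with $Z$ a semialgebraic set of parameters, for which the following holds. If a density $p$ satisfies Assumption 1 with support $K$ and has a valley, then for some triple and some $z\in Z$,*
$$p\perp E(z)\qquad\text{and}\qquad\dim E(z)>\dim Z.$$

*Proof.* Take $\Gamma$ as in Lemma 4.1. Some center is moving. Let $Q$ be its component, let $S$ be the set of moving centers in $Q$, and put $s=|S|$. The gradients of the centers in $S$ vanish on $\Gamma$. Fix $w^0\in\Gamma$, and let $c$ be the mean of $p$ on $U(w^0)$.

*Choice of points.* We choose $w^1,\dots,w^m\in\Gamma$ in order, so that:

- each moving bisector at $w^l$ differs from every bisector at $w^0,\dots,w^{l-1}$;
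- for some $i\in S$, some coordinate of $w_i^l-c$ is rational.

The first requirement excludes finitely many closed subsets of $\Gamma$. Each has empty interior, by boundary bumping. So their complement contains a continuum. On it, some coordinate of a center in $S$ is non-constant and takes an interval of values, which lets us meet the second requirement.

Set $v^l=(w_i^l)_{i\in Q}$. By Lemma 4.1(2), we have $U(w^0)\cap V_i(v^l)=K\cap V_i(w^l)$ up to a null set. Therefore
$$\int\psi_{l,a}\,p=\sum_{i\in S}\langle a_i,\nabla_if(w^l)\rangle=0,$$
and $p\perp E(z)$.

*Independence.* Let $E_l$ be the span of the $\psi_{l',a}$ with $l'\le l$, and let $E_0=\{0\}$. Suppose $\psi_{l,a}\in E_{l-1}$, and put $a_i=0$ for $i\in Q\setminus S$.

Take an edge $\{i,j\}\subset Q$ with a moving bisector. Its facet at $w^l$ contains a point lying on no bisector of $w^0,\dots,w^{l-1}$. On a small ball around that point, every function in $E_{l-1}$ is affine. But $\psi_{l,a}$ equals $\langle a_i,w_i^l-x\rangle$ on one half of the ball and $\langle a_j,w_j^l-x\rangle$ on the other. Hence
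$$a_i=a_j\qquad\text{and}\qquad\langle a_i,w_i^l-w_j^l\rangle=0.$$
Since $Q$ is connected, the $a_i$ for $i\in Q$ all equal one vector, and this vector is orthogonal to the affine hull of $v^l$.

*Case $S\ne Q$.* The common vector is zero, so $\dim E_l-\dim E_{l-1}=N_l:=sd$. Given $w^0$ and $c$, the fixed centers of $v^l$ are known. Once the position and value of the rational coordinate are specified, $v^l$ lies in an affine space of dimension $N_l-1$.

*Case $S=Q$.* Let $r$ be the dimension of the affine hull of $v^l$. Then
$$\dim E_l-\dim E_{l-1}\ge N_l:=sd-(d-r).$$
Each $v_i^l$ is the mean of its cell, so $c$ is a weighted average of these points. If $s=1$, the center would equal $c$ throughout $\Gamma$ and would not be moving. So $1\le r\le s-1$, and the $s\times d$ matrix with rows $v_i^l-c$ has rank $r$.

Matrices of rank $r$ form a semialgebraic manifold of dimension
$$sd-(s-r)(d-r)\le N_l.$$
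No entry is constant on an open piece of this manifold, as one sees by multiplying on both sides by matrices near the identity. So prescribing one entry leaves a set of dimension at most $N_l-1$.

*Conclusion.* Specify $S$, $Q$, the ranks, and the positions and values of the rational coordinates. There are countably many choices. Letting $w^0$ and $c$ vary, each choice defines a semialgebraic set $Z$ that does not depend on $p$. For the set containing our parameter,
$$\dim Z\le kd+d+\sum_{l=1}^m(N_l-1)<\sum_{l=1}^mN_l\le\dim E(z).\qquad∎$$

### 4.3 Proof of Theorem 3.3

Fix $k$ and a triple $(S,Q,Z)$, and put $N=\dim Z+1$. By Lemma 4.2, it suffices to show that almost surely no $z\in Z$ has both $\dim E(z)\ge N$ and $q\perp E(z)$.

The space $E(z)$ is spanned by the finitely many $\psi_{l,a}$ with $a$ a coordinate vector. If $\dim E(z)\ge N$, then some $N$ of these are independent; call them $\psi_1^z,\dots,\psi_N^z$. Since the $e_j$ have dense span, there are indices $j_1,\dots,j_N$ for which
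$$A(z)=\Big(\int\psi_\alpha^z\,e_{j_\beta}\Big)_{\alpha,\beta\le N}$$
is invertible. There are countably many ways to select the functions and indices, so fix one.

Condition on all the $\xi_j$ except $\xi_{j_1},\dots,\xi_{j_N}$, and write $q=\tilde q+\sum_\beta\xi_{j_\beta}e_{j_\beta}$. Orthogonality forces
$$(\xi_{j_1},\dots,\xi_{j_N})=\Phi(z):=-A(z)^{-1}\Big(\int\psi_\alpha^z\,\tilde q\Big)_{\alpha\le N}.$$
By (4), the map $\Phi$ is locally Lipschitz on $Z'=\{z\in Z:\det A(z)\ne0\}$. Thus $\Phi(Z')$ has Hausdorff dimension less than $N$, and is Lebesgue-null in $\mathbb R^N$.

The left side has a density, so it lies in $\Phi(Z')$ with probability zero. This event is measurable because $Z'$ is $\sigma$-compact. A countable union finishes the proof. ∎

### 4.4 Proof of Proposition 3.5

Suppose $\Gamma$ is a valley, and label the centers in increasing order. Let $i,\dots,j$ be a maximal run of centers that are non-constant on $\Gamma$. On each side, the run is flanked by a fixed center or an endpoint of $K$. Call a placement of the run between these flanks a *solution* if each of its centers is the mean of its cell.

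Given $t=w_i$, the left end of its cell is known. The mean of $p$ on an interval has positive derivative with respect to the right end. So $w_i=M_i$ determines that end, and hence $w_{i+1}$. Continuing in this way determines $w_i,\dots,w_j$ as analytic functions of $t$, on the open set $O$ where the procedure gives increasing points between the flanks. Solutions correspond to zeros of the analytic function $g(t)=w_j-M_j$ on $O$.

The valley gives an interval of zeros, so $g$ vanishes on a whole component of $O$.

On the other hand, the distances from the mean of a cell to its two ends have ratio bounded in terms of $p_{\max}/p_{\min}$. So in a solution, consecutive gaps are comparable, including the gaps to the flanks. Their sum is fixed, so all gaps are bounded below. The zeros of $g$ therefore form a compact subset of $O$, which cannot contain a component of $O$. ∎

## 5 Analysis of online *k*-means algorithms

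Throughout this section, Assumption 1 holds and the rates are square-summable. Almost surely, $X_i^{(n+1)}$ lies in the interior of $K\cap V_i(W^{(n)})$, so $W^{(n)}\in\mathcal D_K$ for all $n$. We omit time superscripts within a single step.

### 5.1 Separation of the centers

**Lemma 5.1.** *Let $Y_n>0$ be adapted, with $Y_{n+1}\ge(1-\max_iH_i^{(n)})Y_n$. Let $a,y_0>0$ and $E_n\in\mathcal G_n$. Suppose that on $E_n\cap\{Y_n<y_0\}$ there are $\mathcal G_n$-measurable indices $i_1,i_2$, possibly equal, and functions $g_1,g_2$ such that*
$$Y_{n+1}\ge\frac12\sum_{l=1}^2\Big[(1-H_{i_l})Y_n+H_{i_l}\,g_l(X_{i_l})\Big].\tag{6}$$
*Suppose also that $g_l$ is concave and nonnegative on $K\cap V_{i_l}$, and is at least $a$ somewhere on this set. Then $\inf_nY_n>0$ almost surely on $\bigcap_nE_n$.*

*Proof.* Let $V=K\cap V_{i_l}$, and take $x_0\in V$ with $g_l(x_0)\ge a$. Then $g_l\ge a/2$ on $(x_0+V)/2\subset V$. So the event $G_l=\{g_l(X_{i_l})\ge a/2\}$ has conditional probability at least $c=2^{-d}p_{\min}/p_{\max}$.

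Put $\Lambda=e^{2/c}$ and $y_1=\min\{y_0,a/(2\Lambda)\}$. On $E_n\cap\{Y_n<y_1\}$, define
$$\zeta_{n+1}=\frac12\sum_{l=1}^2H_{i_l}\big(-2+\log(1+\Lambda)\,\mathbf 1_{G_l}\big),$$
and let $\zeta_{n+1}=0$ otherwise. Its conditional mean is nonnegative. By Fact 2.1, there is almost surely a finite $B$ such that every sum of consecutive $\zeta_n$ is at least $-B$.

For $H\le1/2$, we have $\log(1-H)\ge-2H$ and
$$\log(1-H+H\Lambda)\ge\log(1-H)+\log(1+H\Lambda)\ge-2H+H\log(1+\Lambda).$$
All rates are at most $1/2$ after some random time $n_0$. Work on $\bigcap_nE_n$. By (6) and concavity of the logarithm,
$$\log Y_{n+1}-\log Y_n\ge\zeta_{n+1}\qquad\text{whenever }n\ge n_0\text{ and }Y_n<y_1.$$
From time $n_0$ on, each excursion below $y_1$ starts either at $Y_{n_0}$ or at a value of at least $y_1/2$. Hence $Y_n\ge e^{-B}\min\{Y_{n_0},y_1/2\}$ for all $n\ge n_0$. ∎

*Proof of Theorem 3.2(1).* We first keep the centers away from the boundary, and then away from each other.

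*Distance to the boundary.* The depth $\beta(x)=\operatorname{dist}(x,\partial K)$ is concave and 1-Lipschitz on $K$. For nonempty $C\subset[k]$, put $Y_n^C=\max_{i\in C}\beta(W_i^{(n)})$. We show that $\inf_nY_n^C>0$ almost surely, by downward induction on $|C|$.

Fix $0<\rho\le r_0$. Let $E_n$ be the event that $Y_n^{C\cup\{j\}}\ge\rho$ for every $j\notin C$. By induction, $\Pr(\bigcap_nE_n)\to1$ as $\rho\to0$. When $C=[k]$, the condition is empty.

Let $i$ be a deepest center in $C$. By concavity, (6) always holds with $i_1=i_2=i$ and $g_1=g_2=\beta$.

Suppose $E_n$ holds and $Y_n^C<\rho/2$. Then every center outside $C$ has depth at least $\rho$. Let $z$ be a boundary point nearest to $W_i$. A ball of radius $r_0$ in $K$ touches $z$, so there is a unique inward unit normal $\nu$ at $z$, and $W_i=z+\beta(W_i)\nu$. The point $x=z+\frac\rho2\nu$ has depth $\rho/2$. For every $j$,
$$\|x-W_j\|\ge\big|\tfrac\rho2-\beta(W_j)\big|\ge\tfrac\rho2-\beta(W_i)=\|x-W_i\|.$$
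So $x\in V_i$, and Lemma 5.1 applies with $a=y_0=\rho/2$. This completes the induction. Taking $|C|=1$ bounds every depth below.

*Distance between centers.* For $|C|\ge2$, now let $Y_n^C$ be the diameter of $\{W_i^{(n)}:i\in C\}$. We use downward induction again. Let $E_n$ be the event that all centers have depth at least $\rho$, and that $Y_n^{C\cup\{l\}}\ge\rho$ for all $l\notin C$.

Let $i,j$ attain the diameter, and put $e=(W_i-W_j)/Y_n^C$. Define
$$g_1(x)=\langle2x-W_i-W_j,e\rangle,\qquad g_2=-g_1.$$
These functions are nonnegative on $V_i$ and $V_j$ respectively. Projecting $W_i^{(n+1)}-W_j^{(n+1)}$ onto $e$ gives (6), with $(i_1,i_2)=(i,j)$.

Suppose $E_n$ holds and $Y_n^C<\rho/2$. Each center outside $C$ is then at least $\rho/2$ from every center in $C$. Also, $\langle W_l-W_i,e\rangle\le0$ for all $l\in C$, because $i,j$ attain the diameter. It follows that $W_i+\frac\rho4e\in K\cap V_i$, and $g_1\ge\rho/2$ at this point. The same holds for $g_2$ at $W_j-\frac\rho4e$.

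Lemma 5.1 completes the induction. Taking $|C|=2$ proves the claim. ∎

### 5.2 Convergence of iterates

**Lemma 5.2.** *Almost surely, for each $i$, the series $\sum_nH_i^{(n)}\big(X_i^{(n+1)}-M_i(W^{(n)})\big)$ converges, and*
$$\sum_nH_i^{(n)}\,\big\|\nabla_if(W^{(n)})\big\|\,\big\|M_i(W^{(n)})-W_i^{(n)}\big\|<\infty.\tag{7}$$

*Proof.* The first claim follows from Fact 2.1. By (2), (3) and (5),
$$f(W^{(n+1)})\le f(W^{(n)})-\sum_iH_i\|\nabla_if\|\,\|M_i-W_i\|+\sum_iH_i\langle\nabla_if,X_i-M_i\rangle+\frac{\operatorname{diam}(K)^2}{2}\sum_iH_i^2.$$
When summed over $n$, the last two terms form convergent series, by Fact 2.1 and square-summability. Since $f\ge0$, we obtain (7). ∎

*Proof of Theorem 3.2(2) and (3).* Part (3) follows from (7) and the bound $\|M_i-W_i\|\ge\|\nabla_if\|$.

For part (2), let $\Omega\subset\mathcal D_K$ be the set of limit points, and suppose it is not a singleton. Choose $w^*\in\Omega$ to maximize the size of
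$$F=\{i:\nabla_if(w^*)\ne0\}.$$
Choose $r,c>0$ such that $\Omega$ has a point outside the closed ball $\bar B(w^*,r)$, and such that $\|\nabla_if\|\ge c$ on this ball for every $i\in F$.

Take times $m_j\to\infty$ with $W^{(m_j)}\to w^*$. Let $n_j$ be the first later time at which the iterates leave the ball. Join $W^{(m_j)},\dots,W^{(n_j)}$ by a polygonal path. Along a subsequence, these paths converge in Hausdorff distance to a compact connected set $\Gamma$. The steps tend to zero, so $\Gamma\subset\Omega\cap\bar B(w^*,r)$. Moreover, $\Gamma$ contains both $w^*$ and a point at distance $r$ from it.

For $i\in F$ and $m_j\le n\le n_j$, the displacement $\|W_i^{(n)}-W_i^{(m_j)}\|$ is at most $1/c$ times a tail of (7), plus the norm of a segment of the noise series in Lemma 5.2. Both tend to zero uniformly as $j\to\infty$. So $w_i$ is constant on $\Gamma$.

At every point of $\Gamma$, the centers in $F$ have nonzero gradient. By maximality of $|F|$, all other centers have zero gradient. Thus $\Gamma$ is a valley. ∎

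## 6 Analysis of the counterexamples

### 6.1 Moving one center at a time

To *run center $i$* for time $\tau$ is to follow $\dot w_i=-\nabla_if(w)$ for that time, with the other centers held still. A *plan* is a finite list of such phases $(i,\tau)$.

**Lemma 6.1.** *Fix a plan, a compact set $\mathcal A$ of starting points whose trajectories remain in $\mathcal D$, and $\gamma>0$. There is $\bar h\in(0,1)$ with the following property.*

*Implement each phase $(i,\tau)$ by $\lceil\tau/h\rceil$ single-sample steps, giving center $i$ a rate $h\le\bar h$ and the other centers rates at most $\bar hh$. The value of $h$ may differ between phases. From any start in $\mathcal A$, with probability at least $1-\gamma$, the iterates stay within $\gamma$ of the trajectory and finish within $\gamma$ of its endpoint.*

*Proof.* The gradient is Lipschitz on a compact neighborhood of the trajectories. During a phase, the inactive centers move by $O(\bar h)$ in total. Each increment of the active center is $-h\nabla_if$ plus a martingale difference of size $O(h)$. By Doob's inequality, the largest partial sum of these differences has second moment $O(h)$. Up to the exit time from the neighborhood, Grönwall's inequality bounds the tracking error by a constant times the sum of these errors and the $O(h)$ discretization error. This tends to zero in probability as $\bar h\to0$, uniformly on $\mathcal A$. ∎

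A phase adds at least $\tau$ to $\sum_nh_i^{(n)}$. It adds at most $k(\tau+1)h$ to the sum of all squared rates.

### 6.2 Proof of Theorem 3.6

Let $g$ be smooth, even and supported in $[-\frac52,\frac52]$, with $0\le g<1$ and $\int g=4$. Put $p=(1-g)/22$ on $[-13,13]$. The algorithm preserves the order of the centers, so label them increasingly. Consider configurations
$$w=(-8+\delta_1,\ \theta,\ 8-\delta_3),\qquad|\theta|\le2,\quad0\le\delta_1,\delta_3\le1.\tag{8}$$
The middle cell contains the support of $g$, and has length $\ell=8-\frac12(\delta_1+\delta_3)\ge7$. Direct integration gives
$$M_1-w_1=\frac{\theta-2-3\delta_1}4,\qquad M_3-w_3=\frac{\theta+2+3\delta_3}4,\tag{9}$$
$$-88\,\nabla_2f=\ell\,(\delta_1-\delta_3)+\theta\,(\delta_1+\delta_3).\tag{10}$$

The two quantities in (9) differ by at least $1$, and each outer cell has mass at least $8/22$. Hence $\|\nabla f\|\ge2/11$ throughout (8). The right side of (10) is positive for all $|\theta|\le2$ when $\delta_1>2\delta_3$, and negative when $\delta_3>2\delta_1$.

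**One round.** Let $O$ be the open set on which $|\theta|<2$ and $0<2\delta_3<\delta_1<1$. From a point of $O$, use this plan:

1. Run center 2 until $\theta=2$.
2. Run center 1 for time at least $1$, and until $2\delta_1<\delta_3$. By (9), $\dot\delta_1=-\frac34P_1\delta_1$, so $\delta_1$ decays and stays positive.
3. Run center 2 until $\theta=-2$.
4. In the same way, run center 3 for time at least $1$, and until $2\delta_3<\delta_1$.
5. Run center 2 until $\theta=0$.

The trajectory remains in (8) and ends in $O$. Center 2 has speed less than $1$, so it also runs for time at least $1$.

In round $m$, apply Lemma 6.1 to the plan from the current point. Choose the rates so small that their squares sum to at most $2^{-m}$, and that the following holds with probability at least $1-2^{-m}$: the round keeps $\|\nabla f\|\ge1/6$ and ends in $O$.

**Entering $O$.** If the iterates are outside $O$, initially or after a round, we reset them. To *redraw* a center, give it rate $1$ and the others rate $0$ until it receives a sample. This replaces it by a draw from its cell. Redraw the centers in the order $1,3,2,1,3$, aiming in turn for
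$$[-13,-12],\quad[12,13],\quad(-2,2),\quad(-7.6,-7.5),\quad(7.8,7.9).$$

Given the earlier successes, each target is hit with probability bounded below by an absolute constant. For the first two, the cell either contains the target or is contained in it. The middle cell then meets $(-2,2)$ in an interval of length at least $3/2$. The last two targets lie inside the relevant cells.

Five successes put the iterates in $O$. So repeating this procedure reaches $O$ in finitely many steps, almost surely.

By Borel–Cantelli, only finitely many rounds fail. The resets therefore use finitely many steps in total, (1) holds, and eventually $\|\nabla f(W^{(n)})\|\ge1/6$. ∎

### 6.3 Proof of Theorem 3.7

We leave the density unnormalized, which only rescales time in a plan. Write points as $x=(s,t)$. Set
$$v_1=(-8,0),\qquad v_3=(8,0),\qquad b=(0,L),\qquad L=10^4.$$
The iterates will stay near the segment
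$$\Gamma=\big\{\big(v_1,(\theta,0),v_3,b\big):|\theta|\le\tfrac52\big\}.$$
We write $w_2=(\theta,y)$ and $w_4=b+\delta$, with $\delta=(\delta',\delta'')$. The density is the sum of a strip, a sequence of layers, and a bump at $b$.

**The strip.** Choose a smooth odd function $\lambda$ with $0\le\lambda(\theta)\le2/(8-\theta)$ on $[0,\frac52]$, and with $\lambda(\theta)=2/(8-\theta)$ on $[\frac32,\frac52]$. Put $u(\theta)=\exp\int_0^\theta\lambda\ge1$.

Define an even function $q$ on $\frac{11}4\le|s|\le\frac{21}4$ by
$$q_\pm(\theta):=q\Big(\frac{\theta\pm8}2\Big)=\frac{u(\theta)}8\Big(2\pm(8\pm\theta)\lambda(\theta)\Big),\qquad|\theta|\le\tfrac52.$$
Then $0\le q_\pm\le u$, and $q$ vanishes on the two *gaps* $\frac{11}4\le|s|\le\frac{13}4$.

On $\frac{13}4\le|s|\le4$ we have $q\le\frac14(8/6.5)^2<\frac12$. So we can fill in $|s|<\frac{11}4$ with a smooth even bump to make $\int_{-4}^4q=1$. Extend $q$ to a smooth, even, nonnegative function supported in $[-10,10]$ whose mean on $[3,\infty)$ is $8$.

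The strip is $q(s)\varphi(t)$, where $\varphi$ is a smooth even probability density supported in $[-1,1]$.

**Lemma 6.2.** *Let $G(\theta,y)=\int_{V_2}(x-w_2)\,q(s)\varphi(t)\,dx$, with the cell taken among $v_1$, $w_2$ and $v_3$. Uniformly for $|\theta|\le\frac52$ and small $|y|$, its components satisfy*
$$G_1=O(y^2),\qquad yG_2\le-y^2/4.$$

*Proof.* First let $y=0$. The mass of $V_2$ equals $1$ at $\theta=0$, and its derivative is $\frac12(q_+-q_-)=u\lambda=u'$. So this mass is $u(\theta)$. Also, $G_1(0,0)=0$ and
$$\partial_\theta G_1(\theta,0)=\tfrac14(8-\theta)q_++\tfrac14(8+\theta)q_--u=0.$$
The map $G$ is smooth, with $G_1$ even in $y$ and $G_2$ odd in $y$. This gives the first claim.

At height $t$, the cell has endpoints $\frac{\theta\pm8}2\mp\frac{y^2-2ty}{2(8\mp\theta)}$. Hence
$$\partial_yG_2(\theta,0)=-u+\Big(\frac{q_+}{8-\theta}+\frac{q_-}{8+\theta}\Big)\int t^2\varphi(t)\,dt\le-\frac12,$$
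which gives the second. ∎

**The layers.** Let $D(s,t)=t-(s^2+L^2)/(2L)$. The curve $D=0$ is the parabola with focus $b$ and directrix $t=0$. For every $\theta$, the bisector of $b$ and $(\theta,0)$ is tangent to it. For $m\ge1$, put
$$\eta_m=10^{-m},\qquad\epsilon_m=10^{-2^m},\qquad A_m=2(-1)^m.$$
Note that $\epsilon_{m+1}=\epsilon_m^2$.

Let $\chi$ be a smooth probability density supported in $[1,2]$. Let $\omega_m\ge0$ be smooth, supported in $[-4,4]$, and equal to $30-(s-A_m)^2$ on $[-3,3]$. We take $\omega_m$ to depend only on the parity of $m$. The $m$th layer is
$$\pi_m(s,t)=\epsilon_m\,\omega_m(s)\,\chi\big(D(s,t)/\eta_m\big).$$
The sum of the layers is $C^\infty$, since $\sum_m\epsilon_m\eta_m^{-j}<\infty$ for every $j$.

Finally, add a smooth bump in the unit disk around $b$, chosen so that the bump and the layers together have mean $b$. A heavy symmetric bump, shifted slightly, achieves this. Let $\mu$ be the combined mass of the bump and the layers.

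Near $\Gamma$, the strip is divided among centers 1, 2 and 3, and the bump belongs to center 4. The layers are divided between centers 2 and 4. Indeed, a point of a layer has $\|x-b\|^2\le t^2$, while its squared distances to $v_1$ and $v_3$ are at least $t^2+16$.

Below, $m$ is large, and implied constants do not depend on $m$.

**Lemma 6.3.** *Suppose $|\theta|\le\frac52$, $|y|\le\eta_m$ and $\|\delta\|\le9\eta_m$, and that $w_1,w_3$ are within $\eta_m$ of $v_1,v_3$. Then $V_2$ misses every layer $\pi_j$ with $j<m$.*

*If also $\delta''\ge7\eta_m$ and $|\theta-A_m|\ge\frac15$, then the pull*
$$F_m=\int_{V_2}(s-\theta)\,\pi_m\,dx$$
*has the sign of $A_m-\theta$, and $|F_m|\ge\epsilon_m\eta_m^{5/2}$.*

*Proof.* Write $\eta=\eta_m$ and $L'=L+\delta''-y$. Expanding the squares shows that $x$ is closer to $w_2$ than to $w_4$ exactly when
$$D(x)<\kappa-\frac{(s-s_0)^2}{2L},$$
where
$$s_0=\frac{L(\theta-\delta')}{L'},\qquad\kappa=\frac{\delta''+y}2+\frac{(\theta-\delta')(s_0-\theta-\delta')}{2L'}.$$
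The hypotheses give $|s_0-\theta|\le10\eta$ and $|\kappa-\delta''/2|\le\eta$. So $\kappa\le5.5\eta$, while $D\ge10\eta$ on the earlier layers. This proves the first claim.

Under the additional hypotheses, $\kappa\ge2.5\eta$. Define
$$\Xi(\sigma)=\int_{-\infty}^{(\kappa-\sigma^2/(2L))/\eta}\chi.$$
This function is even, with values in $[0,1]$. It equals $1$ when $\sigma^2\le L\eta$, and vanishes when $\sigma^2\ge9L\eta$. Substitute $s=s_0+\sigma$. Since $\omega_m$ is quadratic on the relevant range,
$$\frac{F_m}{\epsilon_m\eta}=2(A_m-s_0)\int\sigma^2\,\Xi(\sigma)\,d\sigma+(s_0-\theta)\int\omega_m(s_0+\sigma)\,\Xi(\sigma)\,d\sigma.$$

The first term has the sign of $A_m-\theta$. Its magnitude is at least
$$\tfrac3{10}\cdot\tfrac23(L\eta)^{3/2}=2000\,\eta\sqrt{L\eta}.$$
The second has magnitude at most $10\eta\cdot30\cdot6\sqrt{L\eta}=1800\,\eta\sqrt{L\eta}$. The claim follows. ∎

**The stages.** Let $\iota(m)=1$ when $A_m=2$, and $\iota(m)=3$ when $A_m=-2$. Let $\mathcal A_m$ be the compact set defined by
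$$|\theta|\le\tfrac94,\qquad|y|\le\tfrac12\eta_m,\qquad\|\delta-(0,8\eta_m)\|\le(1-2^{-m})\eta_m,$$
$$\|w_{\iota(m)}-v_{\iota(m)}\|\le\epsilon_{m+1},\qquad\|w_{\iota(m+1)}-v_{\iota(m+1)}\|\le\epsilon_{m+3}.$$

**Lemma 6.4.** *For all large $m$, a single plan takes every point of $\mathcal A_m$ into the interior of $\mathcal A_{m+1}$. Its trajectories stay within $O(\eta_m)$ of $\Gamma$. It runs centers $2$ and $\iota(m)$ for time at least $1$, and center $4$ for time $(\log10)/\mu$.*

*Proof.* *First run center 2.* The displacements of centers 1 and 3, and the layers after the $m$th, change its velocity by $O(\epsilon_m^2)$. The $m$th layer contributes $O(\epsilon_m)$. Lemmas 6.2 and 6.3 apply as long as $|\theta|\le\frac52$ and $|y|\le\eta_m$, and they give
$$|y(\tau)|\le\tfrac12\eta_me^{-\tau/4}+O(\epsilon_m),\qquad\dot\theta=F_m+O(\epsilon_m^2)+O\big(\eta_m^2e^{-\tau/2}\big).$$

The last term has total integral $O(\eta_m^2)$. Whenever $|\theta-A_m|\ge\frac15$, the other two terms move $\theta$ toward $A_m$ at speed at least $\frac12\epsilon_m\eta_m^{5/2}$. So the bounds on $\theta$ and $y$ persist. After a time $T_m\ge1$ that does not depend on the starting point,
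$$|\theta-A_m|<\tfrac14\qquad\text{and}\qquad|y|<\tfrac12\eta_{m+1}.$$

*Next run center $\iota(m)$.* Within the strip, its boundary with center 2 lies within $\frac18+O(\eta_m)$ of the middle of a gap. Its cell therefore carries exactly the mass beyond that gap, whose mean is $v_{\iota(m)}$. So the center approaches $v_{\iota(m)}$ along a straight line, at a fixed exponential rate. Run it for a fixed time, at least $1$, that brings it strictly within $\epsilon_{m+4}$.

*Finally run center 4* for time $(\log10)/\mu$. While $\|\delta\|\le9\eta_m$, Lemma 6.3 shows that it loses only $O(\epsilon_m)$ mass to center 2. Hence $\dot\delta=-\mu\delta+O(\epsilon_m)$, and the bound on $\|\delta\|$ persists. The phase replaces $\delta$ by $\delta/10+O(\epsilon_m)$. For large $m$, this lies strictly within $(1-2^{-m-1})\eta_{m+1}$ of $(0,8\eta_{m+1})$.

All the inequalities defining $\mathcal A_{m+1}$ now hold strictly. ∎

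**The schedule.** The gradient does not vanish anywhere on $\Gamma$. If $\theta\le0$, the cell of center 1 lacks the positive mass in $-4<s<-3$, so its mean is strictly to the left of $v_1$. If $\theta\ge0$, the symmetric statement holds for center 3. Thus $\|\nabla f\|$ is bounded below on an open neighborhood $\mathcal N$ of $\Gamma$.

Choose $m_0$ so large that Lemma 6.4 applies, with trajectories in $\mathcal N$, for all $m\ge m_0$. Our initializations are the interior points of $\mathcal A_{m_0}$.

The image of $\mathcal A_m$ under its plan is compact. So Lemma 6.1 provides a threshold under which stage $m$ stays in $\mathcal N$ and ends in $\mathcal A_{m+1}$, except with probability $\gamma2^{-m}$.

List the phases of all stages in order as $(i_j,\tau_j)$, with their thresholds $\bar h_j$. Choose positive numbers $a_1>a_2>\cdots$ such that
$$a_j\le\bar h_j,\qquad a_{j+1}\le\bar h_ja_j,\qquad(\tau_j+1)a_j\le2^{-j}.$$
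For the $\lceil\tau_j/a_j\rceil$ steps of phase $j$, give center $i_j$ the rate $a_j$, and give every other center the rate $a_{j+1}$.

These rates are deterministic, positive, non-increasing and square-summable. Each center is active in infinitely many phases of duration bounded below, so (1) holds. With probability at least $1-\gamma$, every stage succeeds and the iterates never leave $\mathcal N$. ∎
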